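# Variance–Bias Balance and the Minimax Rate for Density Derivatives over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Introduction

The amount of smoothing in density estimation is usually decided by weighing variance against bias. Horová et al. (2011) turned this into a method. At the optimal bandwidth, the integrated variance of a kernel estimate is asymptotically a known multiple of its integrated squared bias, and they select the bandwidth by solving this relation. The relation comes from an expansion that is special to kernel estimates of smooth densities. We ask whether the principle behind it holds in general. Does balancing give the best rate attainable by any method? Must every estimate with that rate be balanced?

Minimax rates over arbitrary convex classes are understood in two situations. For a real linear functional they are given by a modulus of continuity (Donoho and Liu (1991)). When the loss is equivalent to the statistical distance they are given by metric entropy (Birgé (1983), Yang and Barron (1999), Neykov (2023)). The integrated squared error of a density derivative is of neither kind. For such losses the results we know of require a special geometry of the class (see e.g. Donoho (1995), Juditsky and Nemirovski (2018)).

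The necessity of a trade-off was proved in Gaussian white noise by Low (1995) for real linear functionals, and by Derumigny and Schmidt-Hieber (2023) for the integrated error over Sobolev balls. Kur et al. (2023) studied the variance of least squares over convex classes.

This paper treats every convex class of densities lying between two positive multiples of a fixed density, and every bounded affine target with values in a Hilbert space. Derivatives of any order and deconvolution are included. We balance squared bias against the Cramér–Rao bound for the variance. This is a classical way to bound the minimax risk from below (Hodges and Lehmann (1951), Brown and Low (1991)). Our main result is the converse: whenever this balance is of order $n^{-\alpha}$ with $1/2<\alpha<1$, so is the minimax risk.

We also show that, at such rates, every rate-optimal estimate has maximal variance and maximal squared bias of the same order. The same holds at slower polynomial rates if a linear estimate attains them. An example shows that the threshold $1/2$ is exact. The results concern orders of magnitude, and the upper bound is not constructive.

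## Multivariate density derivative estimation

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent observations in $\mathbf R^d$ with a density $f\in\mathcal F$. The quantity to be estimated is $Tf$. We assume throughout:

- **(A1)** The class $\mathcal F$ is convex.
- **(A2)** There are a density $f_0$ and constants $0<a\le1\le A$ such that $af_0\le f\le Af_0$ for all $f\in\mathcal F$.
- **(A3)** $T$ is an affine map from $\mathcal F$ to a separable Hilbert space $(\mathbb H,\|\cdot\|)$, and $\sup_{f\in\mathcal F}\|Tf\|<\infty$.

The leading example is the vector $Tf=D^{\otimes\nu}f$ of all partial derivatives of order $\nu\ge0$, with the $L^2$ norm.

An *estimate* is any measurable $\mathbb H$-valued function $\hat T$ of the sample with a finite second moment. Its quality is measured by

$$\mathrm{MISE}_f(\hat T)=E_f\|\hat T-Tf\|^2=\underbrace{E_f\|\hat T-E_f\hat T\|^2}_{Ivar_f}+\underbrace{\|E_f\hat T-Tf\|^2}_{Ibias^2_f}.$$

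We use the following notation.

- $V(\hat T)=\sup_{f\in\mathcal F}Ivar_f$ and $B(\hat T)=\sup_{f\in\mathcal F}Ibias^2_f$.
- $R_n=\inf_{\hat T}\sup_{f\in\mathcal F}\mathrm{MISE}_f(\hat T)$ is the minimax risk.
- An estimate is *linear* if it equals $n^{-1}\sum_i\kappa_n(\mathbf X_i)$ for a nonrandom function $\kappa_n$. Kernel estimates with a nonrandom bandwidth matrix are linear.
- $\|g\|_0^2=\int g^2/f_0$, with inner product $\langle\cdot,\cdot\rangle_0$.
- A *polytope* $Q$ is the convex hull of finitely many members of $\mathcal F$. The span of $Q-Q$, with the norm $\|\cdot\|_0$, is the Euclidean space $\mathcal L_Q$. Since densities integrate to one, $T$ extends linearly to the span of $Q$.
- $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm of a linear map defined on $\mathcal L_Q$.
- $x_n\asymp y_n$ means that $x_n/y_n$ stays between two positive constants.

Take a kernel of order $k$ and a bandwidth matrix $h^2H_0$. The asymptotic integrated variance of the estimate of $D^{\otimes\nu}f$ is proportional to $n^{-1}h^{-2\nu-d}$, and its asymptotic integrated squared bias to $h^{2k}$. The best $h$ gives the rate $n^{-\alpha}$ with $\alpha=2k/(2k+2\nu+d)$, and it satisfies

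$$AIvar=\frac{\alpha}{1-\alpha}\,AIbias^2. \tag{1}$$

The relations used by Horová et al. (2011) are the cases $d=1$ and $(k,\nu)=(2,0)$.

## The optimal balance

### Rate obtained by balancing

A general estimate has no bandwidth, but it has a mean $m(f)=E_f\hat T$. The mean determines the bias, and its derivative $Dm$ with respect to $f$ determines the Cramér–Rao bound for the variance. For $t>0$ we therefore put

$$\Gamma_Q(t)=\inf_m\,\sup_{f\in Q}\Big\{\|m(f)-Tf\|^2+\frac1t\|Dm(f)\|_{HS}^2\Big\},\qquad \Gamma(t)=\sup_Q\Gamma_Q(t). \tag{2}$$

The infimum is over all $C^1$ maps from the affine hull of $Q$ to $\mathbb H$. These maps need not be means of estimates. Thus (2) is a deterministic convex approximation problem, in which the sample size enters only as the weight of the second term. Clearly $\Gamma(t)$ is nonincreasing and $t\Gamma(t)$ is nondecreasing.

**Theorem 1.** *Assume (A1)–(A3). For each $\gamma\in(1/2,1]$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for all $n\ge1$*

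$$a\,\Gamma(n)\;\le\;R_n\;\le\;C_\gamma A\,\sup_{u\ge1}u^\gamma\,\Gamma(un). \tag{3}$$

*In particular, $R_n\asymp\Gamma(n)$ if $\Gamma(ut)\le Cu^{-\gamma}\Gamma(t)$ for some $C$ and all $u,t\ge1$.*

Consequently, the rate predicted by balancing can be attained even when the starting estimate has no smoothing parameter to adjust.

**Corollary.** *Assume (A1)–(A3). Suppose that some estimates satisfy $B(\hat T_n)=O(n^{-\beta})$ and $V(\hat T_n)=O(n^{-\delta})$, where $\delta<1$ and $\beta+\delta>1$. Then*

$$R_n=O\big(n^{-\beta/(1+\beta-\delta)}\big).$$

For example, estimates with squared bias $O(n^{-0.04})$ and variance $O(n^{-0.99})$ guarantee that other estimates have MISE $O(n^{-4/5})$ uniformly over $\mathcal F$.

### Necessity of balancing

**Theorem 2.** *Assume (A1)–(A3) and $R_n\asymp n^{-\alpha}$ with $0<\alpha<1$. Suppose that either*

*(i) $\alpha>1/2$, or*

*(ii) some linear estimates have maximal MISE $O(n^{-\alpha})$.*

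*Then $\Gamma(n)\asymp n^{-\alpha}$. Moreover, there is $c>0$ such that, for every $n$ and every estimate,*

$$B(\hat T)\,\big\{1+nV(\hat T)\big\}^{\alpha/(1-\alpha)}\ge c. \tag{4}$$

*In particular, all estimates with maximal MISE $O(n^{-\alpha})$ satisfy $V(\hat T_n)\asymp B(\hat T_n)\asymp n^{-\alpha}$.*

**Remark.** The exponent in (4) is the constant in (1). Inequality (4) covers every data-driven bandwidth matrix, global or local, and it remains true on any larger class.

It is also attained in order. For $1\le j\le n$, average a rate-optimal estimate over $\lfloor n/j\rfloor$ disjoint blocks of size $j$. The result has $B=O(j^{-\alpha})$ and $nV=O(j^{1-\alpha})$.

## Computations

The proofs use four lemmas. The first is the information inequality. The second replaces the sample by a Gaussian observation. The third shows that $\Gamma$ controls the part of the Bayes error that is linear in the noise. The fourth, which is the main step, shows that if this part is small then the risk cannot fall much faster than $t^{-1/2}$.

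### The information inequality

**Lemma 1.** *For every estimate based on $n$ observations and every polytope $Q$, the mean $m(f)=E_f\hat T$ satisfies $\|Dm(f)\|_{HS}^2\le(n/a)\,Ivar_f$ on $Q$. Hence, for all $t>0$,*

$$\Gamma(t)\le\sup_{f\in\mathcal F}\Big\{Ibias_f^2+\frac{n}{at}\,Ivar_f\Big\}. \tag{5}$$

*Proof.* By (A2), $m(f)=\int\hat T\prod_if(\mathbf x_i)\,d\mathbf x$ is a well defined polynomial map on the affine hull of $Q$. For $f\in Q$ and $g\in\mathcal L_Q$,

$$Dm(f)g=E_f\big[(\hat T-m(f))U_g\big],\qquad U_g=\sum_{i=1}^n\frac{g(\mathbf X_i)}{f(\mathbf X_i)}.$$

Here $E_fU_g=0$ and $E_fU_g^2=n\int g^2/f\le(n/a)\|g\|_0^2$. By the Cauchy–Schwarz inequality,

$$\|Dm(f)^*v\|_0^2\le\frac na\,\mathrm{var}_f\langle\hat T,v\rangle,\qquad v\in\mathbb H.$$

Sum over an orthonormal basis of $\mathbb H$. ∎

### Comparison with a Gaussian observation

All priors below are finitely supported. Let $f$ have a prior $\pi$ on a polytope $Q$, and let $R_n(\pi)$ be the Bayes risk for $Tf$ from $n$ observations. Let $S_\pi(t)$ be the Bayes risk for $Tf$ from

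$$Y=f+t^{-1/2}Z, \tag{6}$$

where $Z$ is standard normal on $\mathcal L_Q$ and independent of $f$. This risk is nonincreasing in $t$ and does not change when $Q$ is enlarged. Put

$$S_Q(t)=\sup_{\pi\text{ on }Q}S_\pi(t),\qquad S(t)=\sup_QS_Q(t).$$

The next lemma compares quadratic risks only. Unlike the asymptotic equivalence of Nussbaum (1996), it needs no smoothness. Its proof is a continuous form of the comparison of "less noisy" channels one observation at a time (see Polyanskiy and Wu (2020)).

**Lemma 2.** *Let $N_s$ be a Poisson variable with mean $s$. Then, for $n\ge1$ and $t>0$,*

$$R_n\le2S\Big(\frac n{2A}\Big),\qquad S(t)\le E\,R_{N_{at}}.$$

*Proof.* Fix $\pi$. Observe both $\mathbf X_1,\dots,\mathbf X_n$ and the path $\tau f+W_\tau$, $0\le\tau\le t$, where $W$ is an independent Brownian motion in $\mathcal L_Q$. By sufficiency the path is equivalent to (6). Let $r(n,t)$ be the Bayes risk, let $\tilde f$ be the posterior mean of $f$, and put

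$$\zeta(\mathbf x)=E\big[(Tf-T\tilde f)\,(f-\tilde f)(\mathbf x)\mid\text{data}\big]\in\mathbb H.$$

A further observation $\mathbf X$ has predictive density $\tilde f$. By Bayes' formula it changes the posterior mean of $Tf$ by $\zeta(\mathbf X)/\tilde f(\mathbf X)$. Therefore

$$r(n,t)-r(n+1,t)=E\int\|\zeta\|^2/\tilde f.$$

As a process in $t$, the posterior mean obeys the filtering equation

$$d(T\tilde f)=\mathrm{cov}(Tf,f\mid\text{data})\,d\bar W_t,$$

where $\bar W$ is the innovation Brownian motion (Liptser and Shiryaev (2001), Chapter 8). The covariance operator is $g\mapsto\int\zeta g/f_0$, and every coordinate of $\zeta$ belongs to $\mathcal L_Q$. The Itô isometry thus gives

$$-\partial_tr(n,t)=E\int\|\zeta\|^2/f_0.$$

Both $r$ and $\partial_tr$ are continuous in $t$ and uniformly bounded. So $\bar r(s,t)=E\,r(N_s,t)$ is $C^1$, with $\partial_s\bar r=E[r(N_s+1,t)-r(N_s,t)]$. Since $af_0\le\tilde f\le Af_0$,

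$$-A^{-1}\partial_t\bar r\;\le\;-\partial_s\bar r\;\le\;-a^{-1}\partial_t\bar r.$$

Hence $\bar r(\tau,(s-\tau)/A)$ is nonincreasing in $\tau\in[0,s]$, and $\bar r(\tau,(s-\tau)/a)$ is nondecreasing. Comparing the endpoints, we get

$$S_\pi(s/a)\le E\,R_{N_s}(\pi)\le S_\pi(s/A). \tag{7}$$

The left inequality gives the second assertion. Next, $R_n(\pi)$ is nonincreasing in $n$ and $P(N_{n/2}\le n)\ge1/2$. So the right inequality gives $R_n(\pi)\le2S_\pi(n/(2A))$.

It remains to show that $R_n=\sup_\pi R_n(\pi)$. We may restrict attention to estimates bounded by $\sup_f\|Tf\|$. They form a weakly compact convex subset of $L^2(f_0^{\otimes n};\mathbb H)$. The average risk is convex and weakly lower semicontinuous in the estimate, and affine in $\pi$. Under these conditions the minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged. ∎

### The linear part of the Bayes error

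Fix $Q$, $\pi$ and $t$ in (6), and write $\sigma=t^{-1/2}$. Put

$$\psi(y)=E[f\mid Y=y]\in Q,\qquad e=f-\psi(Y),\qquad\Sigma=E\,e\otimes e.$$

Then $S_\pi(t)=E\|Te\|^2$. Differentiating the posterior weights gives

$$D\psi(y)=t\,\mathrm{cov}(f\mid Y=y),$$

a symmetric operator with $E\,D\psi(Y)=t\Sigma$. Also $\Sigma\preceq\sigma^2I$, because $\psi(Y)$ estimates every linear functional of $f$ at least as well as $Y$ does.

**Lemma 3.** $\;t\,\|T\Sigma\|_{HS}^2\le4\Gamma_Q(t)$.

*Proof.* Let $Z'$ be a further independent standard normal vector. Define

$$G(z)=E\,\psi\big(f+\sigma(z+Z')/\sqrt2\big),\qquad z\in\mathcal L_Q,$$

where the expectation is over $f$ and $Z'$. The map $G$ is smooth, and by convexity it takes values in $Q$. Its derivative is bounded and symmetric, and $E\,DG(Z)=\sqrt{t/2}\,\Sigma$.

Gaussian integration by parts in $Z'$ gives

$$DG(z)=E\Big[\big\{\psi\big(f+\sigma(z+Z')/\sqrt2\big)-f\big\}\otimes Z'\Big].$$

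Apply Bessel's inequality to the coordinates of $Z'$, and then average over $z=Z$. Using the symmetry of $DG$, we obtain

$$E\|DG(Z)v\|_0^2\le\langle\Sigma v,v\rangle_0\le\sigma^2\|v\|_0^2,\qquad v\in\mathcal L_Q.$$

Hence $E\|L\,DG(Z)\|_{HS}^2\le\sigma^2\|L\|_{HS}^2$ for every linear $L:\mathcal L_Q\to\mathbb H$.

Let $m$ be any map allowed in (2), and write $G=G(Z)$. Integration by parts in $Z$ yields

$$\sqrt{t/2}\,\langle L,T\Sigma\rangle_{HS}=E\langle LZ,\,TG-m(G)\rangle+E\langle L\,DG(Z),\,Dm(G)\rangle_{HS}.$$

The right side is at most

$$\|L\|_{HS}\Big[\big(E\|TG-m(G)\|^2\big)^{1/2}+\sigma\big(E\|Dm(G)\|_{HS}^2\big)^{1/2}\Big].$$

Use $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$ and $G\in Q$, and take the infimum over $m$. This gives

$$\sqrt{t/2}\,\langle L,T\Sigma\rangle_{HS}\le\|L\|_{HS}\sqrt{2\Gamma_Q(t)}.$$

The choice $L=T\Sigma$ completes the proof. ∎

### Removing the nonlinear part

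We now average independent draws from the prior, in the spirit of Maurey's empirical method (Pisier (1981)). One noise vector hides all the draws at once. The resulting errors are correlated, and we cancel the nonlinear part of this correlation by Richardson extrapolation.

**Lemma 4.** *For each $\gamma>1/2$ there are arbitrarily large $\lambda>1$, each with a constant $C=C(\gamma,\lambda)$, such that for all $Q$ and $t>0$*

$$S_Q(t)\le C\,\Gamma_Q(t)+\tfrac12\lambda^\gamma S_Q(\lambda t). \tag{8}$$

*The admissible $\lambda$ and $C$ do not depend on $\mathcal F$ or $T$.*

*Proof.* Fix $\pi$, and write $S_\pi=S_\pi(t)$ and $\ell=t\|T\Sigma\|_{HS}^2$. We may assume $S_\pi>0$. Take finitely many numbers $\rho_i\in(0,1)$ and $c_i\in\mathbf R$ with $\sum_ic_i\rho_i=1$, to be chosen in Step 4. Put $s=\sum_i\rho_i$ and $\lambda=s^2$.

*Step 1: a new prior.* Let $f_i\sim\pi$, let $Z$ and $W_i$ be standard normal on $\mathcal L_Q$, and take all of them independent. Set

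$$\bar f=\frac1s\sum_i\rho_if_i\in Q,\qquad\bar Y=\bar f+\frac\sigma sZ.$$

This is model (6) with precision $\lambda t$. Hence

$$E\|T\bar f-E[T\bar f\mid\bar Y]\|^2\le S_Q(\lambda t). \tag{9}$$

*Step 2: a vector orthogonal to the data.* Put

$$Z_i=\rho_iZ+\sqrt{1-\rho_i^2}\,W_i,\qquad Y_i=f_i+\sigma Z_i,\qquad e_i=f_i-\psi(Y_i).$$

Each pair $(f_i,Y_i)$ follows the original model, so $E[e_i\mid Y_i]=0$. Moreover,

$$s\bar Y=\rho_iY_i+\Big\{\sum_{j\ne i}\rho_jf_j+\sigma(Z-\rho_iZ_i)\Big\},$$

and the term in braces is independent of $(f_i,Z_i)$. Therefore $E[e_i\mid\bar Y]=0$ for every $i$.

Let $\Xi=\sum_ic_iTe_i$, so that $E[\Xi\mid\bar Y]=0$. We have $E\langle Tf_i,Te_i\rangle=S_\pi$, and $f_j$ is independent of $e_i$ for $j\ne i$. It follows that $E\langle T\bar f,\Xi\rangle=S_\pi/s$. By (9) and the Cauchy–Schwarz inequality,

$$S_\pi^2\le\lambda\,S_Q(\lambda t)\,E\|\Xi\|^2. \tag{10}$$

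*Step 3: the norm of $\Xi$.* In the original model, expand $\chi(z)=E[Te\mid Z=z]$ into its Hermite components $\chi_l$ of degree $l$. Then $\chi_0=0$ and $\sum_lE\|\chi_l(Z)\|^2\le S_\pi$. Integration by parts gives

$$E\,e\otimes Z=-\sigma E\,D\psi(Y)=-\sqrt t\,\Sigma.$$

So $\chi_1(z)=-\sqrt t\,T\Sigma z$ and $E\|\chi_1(Z)\|^2=\ell$.

By Mehler's formula, $E[Te_i\mid Z]=\sum_l\rho_i^l\chi_l(Z)$. Given $Z$, the $e_i$ are independent. Splitting $E\|\Xi\|^2$ into the conditional variance and the conditional mean, we get

$$E\|\Xi\|^2\le S_\pi\sum_ic_i^2+\sum_{l\ge1}\Big(\sum_ic_i\rho_i^l\Big)^2E\|\chi_l(Z)\|^2\le\ell+\varepsilon S_\pi, \tag{11}$$

where

$$\varepsilon=\sum_ic_i^2+\sup_{l\ge2}\Big(\sum_ic_i\rho_i^l\Big)^2>0.$$

*Step 4: the weights.* Choose an integer $p$ with $(p+1)/(2p+1)<\gamma$. Let $w_1,\dots,w_p$ solve the Vandermonde system

$$\sum_{j=1}^pw_j(j/p)^l=\begin{cases}1,&l=1,\\0,&2\le l\le p,\end{cases}$$

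and put $w=\sum_j|w_j|$. Let $q\ge2$ be an integer and $M=q^{2p+2}$. As the pairs $(\rho_i,c_i)$ take $M$ copies of each of

$$\Big(\frac j{pq},\ \frac{qw_j}M\Big),\qquad j=1,\dots,p.$$

Then $\sum_ic_i\rho_i^l=q^{1-l}\sum_jw_j(j/p)^l$. This equals $1$ for $l=1$, vanishes for $2\le l\le p$, and is at most $wq^{-p}$ in absolute value for $l>p$. Also $\sum_ic_i^2\le w^2q^{-2p}$. Thus

$$\varepsilon\le2w^2q^{-2p},\qquad\lambda=\tfrac14(p+1)^2q^{4p+2}.$$

As $q\to\infty$ we have $\lambda\varepsilon=O(\lambda^{(p+1)/(2p+1)})$. So $2\lambda\varepsilon\le\frac12\lambda^\gamma$ for all large $q$.

*Step 5: conclusion.* If $\ell\le\varepsilon S_\pi$, then (10) and (11) give

$$S_\pi\le2\lambda\varepsilon\,S_Q(\lambda t)\le\tfrac12\lambda^\gamma S_Q(\lambda t).$$

Otherwise Lemma 3 gives $S_\pi<\ell/\varepsilon\le4\Gamma_Q(t)/\varepsilon$. Taking the supremum over $\pi$ proves (8) with $C=4/\varepsilon$. ∎

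### Proofs of the theorems

*Proof of Theorem 1.* The lower bound is (5) with $t=n$.

For the upper bound, fix $\lambda$ and $C$ from Lemma 4 and apply (8) repeatedly. After $j$ steps the remainder is $2^{-j}\lambda^{j\gamma}S_Q(\lambda^jt)$. The estimate $TY$ shows that $S_Q(t)\le\|T\|_{HS}^2/t$, and this norm is finite because $\mathcal L_Q$ has finite dimension. Since $\gamma\le1$, the remainder tends to zero. Therefore

$$S_Q(t)\le C\sum_{j\ge0}2^{-j}\lambda^{j\gamma}\,\Gamma(\lambda^jt)\le2C\sup_{u\ge1}u^\gamma\,\Gamma(ut).$$

The right side does not depend on $Q$, so it bounds $S(t)$. Lemma 2 and the inequality $\Gamma(un/(2A))\le2A\,\Gamma(un)$ now give (3) with $C_\gamma=8C$. ∎

*Proof of the Corollary.* Put $\alpha=\beta/(1+\beta-\delta)$. The assumptions give $1/2<\alpha<1$. Inequality (5) with $n=\lceil t^{1/(1+\beta-\delta)}\rceil$ yields $\Gamma(t)=O(t^{-\alpha})$. Apply Theorem 1 with $\gamma=\alpha$. ∎

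*Proof of Theorem 2.* By the assumed rate and (A3), $R_n=O((1+n)^{-\alpha})$ for all $n\ge0$. Jensen's inequality gives

$$E(1+N_s)^{-\alpha}\le\{E(1+N_s)^{-1}\}^\alpha\le s^{-\alpha}.$$

So Lemma 2, with $n=\lceil2At\rceil$ in its first inequality, shows that $S(t)\asymp t^{-\alpha}$ for $t\ge1$. Theorem 1 gives $\Gamma(t)=O(t^{-\alpha})$. We now show that, for some $c_1>0$,

$$\Gamma(t)\ge c_1t^{-\alpha},\qquad t\ge1. \tag{12}$$

In case (i), take $\gamma\in(1/2,\alpha)$. Choose $\lambda$ in Lemma 4 so large that $\lambda^\gamma S(\lambda t)\le S(t)$ for all $t\ge1$. The supremum of (8) over $Q$ then gives $S(t)\le2C\,\Gamma(t)$, and (12) follows.

In case (ii), fix $t\ge1$ and a prior with $S_\pi=S_\pi(t)\ge S(t)/2$. Take $n=\lceil C_1t\rceil$, with the constant $C_1$ so large that the linear estimate has maximal MISE at most $S_\pi/4$. Its mean is a linear map $f\mapsto Lf$, and Lemma 1 gives $\|L\|_{HS}^2\le C_2t^{1-\alpha}$. Since

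$$(L-T)e=(L-T)f-E[(L-T)f\mid Y],$$

we have $E\|(L-T)e\|^2\le S_\pi/4$. By the Cauchy–Schwarz inequality and Lemma 3,

$$\tfrac12S_\pi\le E\langle Le,Te\rangle=\langle L,T\Sigma\rangle_{HS}\le2\|L\|_{HS}\sqrt{\Gamma(t)/t}.$$

This gives (12) again.

Finally, let $\hat T$ be any estimate based on $n$ observations. By (5) and (12),

$$B(\hat T)+\frac{nV(\hat T)}{at}\ge c_1t^{-\alpha},\qquad t\ge1.$$

Choose $t$ by $t^{1-\alpha}=\max\{1,\,2nV(\hat T)/(ac_1)\}$. Then $B(\hat T)\ge c_1t^{-\alpha}/2$, which implies (4). If both $B$ and $V$ are $O(n^{-\alpha})$, then (4) forces each of them to be at least a constant times $n^{-\alpha}$ for large $n$. ∎

**Remark.** Lemmas 3 and 4 use only convexity and model (6). In Gaussian white noise with precision $n$, Lemma 1 holds with $a=1$ (use the Gaussian score). The minimax risk there equals $S(n)$, by the argument that ends the proof of Lemma 2. So both theorems also hold in white noise, with $a=A=1$, for every convex parameter set and every bounded affine target.

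## Example

The threshold $1/2$ cannot be improved, even for the density itself. The construction uses soft thresholding over an $\ell^1$ body (Donoho and Johnstone (1994)). Negligible variance in sparse problems was already observed by Derumigny and Schmidt-Hieber (2023).

**Theorem 3.** *Let $0<\alpha\le1/2$ and let $Tf=f\in L^2$. There is a class satisfying (A1)–(A3) with $R_n\asymp n^{-\alpha}$ on which some estimates have maximal MISE $O(n^{-\alpha})$ and $V(\hat T_n)=o(n^{\alpha-1})$. For this class $\Gamma(t)=o(t^{-1/2})$.*

Thus the upper bound in (3) fails for $\gamma=1/2$, and the Corollary fails for $\beta+\delta=1$ with $0<\beta<1/2$. Without condition (ii), Theorem 2 fails for every $\alpha\le1/2$.

*Proof.* On $[0,1]^d$ let $\phi_j(\mathbf x)=\sqrt2\cos(2\pi jx_1)$ for $j\ge1$. Put $s=\alpha/(2-2\alpha)\le1/2$ and $\omega_j=(1+\log j)^s$, and define

$$\mathcal F=\Big\{1+\sum_j\theta_j\phi_j:\ \sum_j\omega_j|\theta_j|\le\tfrac12\Big\}.$$

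The assumptions hold with $f_0$ uniform, $a=1/4$ and $A=2$. Let $J$ be the largest integer with $1+\log J\le n^{1-\alpha}$. Then $\omega_J^2\le n^\alpha<\omega_{J+1}^2$ and $\omega_J^2\sim n^\alpha$.

*Lower bound.* The $J$ densities $1+\phi_j/(2\omega_J)$, $j\le J$, belong to $\mathcal F$. Their squared mutual distances are at least $n^{-\alpha}/2$. For each of them, the Kullback–Leibler divergence of the sample from a uniform sample is at most $n/(4\omega_J^2)\sim\frac14\log J$. Fano's inequality gives $R_n\ge cn^{-\alpha}$.

*The estimate.* For $j\le J$ put

$$\hat\theta_j=\frac1n\sum_i\phi_j(\mathbf X_i),\qquad\tau_j=8n^{-\alpha}\omega_j,\qquad\tilde\theta_j=\mathrm{sign}(\hat\theta_j)(|\hat\theta_j|-\tau_j)_+,$$

and let $\hat T_n=1+\sum_{j\le J}\tilde\theta_j\phi_j$. For $j\le J$ we have $(1+\log j)^{1-2s}\le n^{1-2\alpha}$, and hence $n\tau_j^2\ge64\log j$.

*Variance.* Let $I=\{j\le J:|\theta_j|>\tau_j/2\}$. The constraint defining $\mathcal F$ gives $\sum_{j\in I}\omega_j^2\le n^\alpha/8$. As $\omega_j\to\infty$, it follows that $|I|=o(n^\alpha)$ uniformly over $\mathcal F$. Soft thresholding is 1-Lipschitz, so $\mathrm{var}\,\tilde\theta_j\le2/n$.

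Hoeffding's inequality gives $P(|\hat\theta_j-\theta_j|>u)\le2e^{-nu^2/4}$. So, for $j\le J$ outside $I$,

$$E\tilde\theta_j^2\le\int_0^\infty4u\,e^{-n(u+\tau_j/2)^2/4}\,du\le\frac8ne^{-n\tau_j^2/16}\le\frac8{nj^4}.$$

Thus $Ivar_f\le(2|I|+9)/n=o(n^{\alpha-1})$ uniformly over $\mathcal F$.

*Risk.* The mean squared error of $\tilde\theta_j$ is at most $4\tau_j|\theta_j|+4/n$ for $j\in I$. For the other $j\le J$ it is at most $\tau_j|\theta_j|+16/(nj^4)$. Furthermore,

$$\sum_{j\le J}\tau_j|\theta_j|\le4n^{-\alpha},\qquad\sum_{j>J}\theta_j^2\le\omega_{J+1}^{-2}\le n^{-\alpha},\qquad n^{\alpha-1}\le n^{-\alpha}.$$

So the maximal MISE is $O(n^{-\alpha})$.

*The balance.* For a fixed $u>0$, apply (5) with $n=\lceil(u\sqrt t)^{1/\alpha}\rceil$. This gives $\limsup_{t\to\infty}\sqrt t\,\Gamma(t)\le C/u$, with $C$ independent of $u$. Letting $u\to\infty$ completes the proof. ∎

## Keywords

density derivative, variance–bias balance, minimax risk, convex class, Cramér–Rao inequality
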